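# Two Sharp Thresholds for Learning Noise-Free Linear Maps with Greedy Entropy Forests

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks whether the Gaussian entropy criterion can by itself make a multi-output regression forest consistent. We study the forest of Xu et al. (2016) with all features and thresholds examined, polynomially many trees, and about $L_n\le n/\ln^3 n$ leaves per tree. Inputs are uniform and labels are $Y=AX$, where $A$ is a fixed $q\times d$ matrix of rank $q<d$ with no zero column. For almost every rescaling of the columns, either the risk is $O(L_n^{-2/d})$, or some features are abandoned after a bounded number of splits and the forest is inconsistent. We determine exactly the matrices for which each alternative has positive measure. Both criteria involve only the ranks of column subsets and the function $\frac43(1-4^{-x})$. For example, $Y=(X_1+X_2,\ X_2+X_3+X_4+X_5)$ is not learned under any rescaling. For random feature subsets and $L_n\le n^{1/6}$, the same obstruction gives a lower bound on the convergence rate of the averaged forest.

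## 1 Introduction

Regression forests with vector labels are a standard tool in pose estimation, where splits are often chosen to reduce the log-determinant of the label covariance (Fanelli et al. 2011; Criminisi et al. 2012). Xu et al. (2016) train such a forest on synthetic hands and prove that its averaging version is consistent.

Their proof makes no use of the criterion. It relies on a fixed cap $m_0$ on the number of examples that propose thresholds, and on the event that a given feature is the only candidate at a node. That event has probability $(1-p)^{d-1}/d$. In their experiments $m_0$ exceeds the number of training images, and with $d=3000$ and $p=0.2$ this probability is below $10^{-290}$.

One would like a theorem that needs neither device. For the squared-error criterion, such a theorem holds for additive models (Scornet et al. 2015). We show that its entropy analogue fails already for noise-free linear maps with uniform inputs, and we locate the failure exactly. All thresholds are examined throughout. Our contributions are threefold:

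- When every feature is a candidate, the sign of one number, the *margin*, separates inconsistency from the best rate available to a tree. The margin is nonzero for almost every column scaling (Theorem 1).
- Two rank conditions characterize consistency for almost all scalings and for a set of scalings of positive measure (Theorem 2).
- With random feature subsets and $L_n\le n^{1/6}$, the risk of the averaged forest can be at least of order $L_n^{-26(1-p)^{d-2}/d}$, for any number of trees (Theorem 3). An exponent of the same order as the probability above can therefore not be avoided.

### 1.1 Related Work

Denil et al. (2014) and Xu et al. (2016) obtain consistency through occasional forced splits; see Bladt and Lemvig (2026) for recent results on honest forests. Guarantees driven by the squared-error criterion appear in Scornet et al. (2015), Chi et al. (2022) and Klusowski and Tian (2024). Known failures of greedy splitting use infinitely many stripes (Biau et al. 2008) or interactions with no marginal effect (Tan et al. 2024). In our examples every feature has a positive population gain in every cell.

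The closest analyses are Wycoff (2024) and Mei et al. (2026). For a scalar linear model, they reduce the squared-error tree to a process on split counts that balances itself. We use the same kind of reduction, but the entropy process need not balance. Covariance-based impurities go back to Segal (1992) and Zhang (1998). We know of no earlier characterization of their consistency.

The entropy process is a discrete form of frame scaling (Barthe 1998; Forster 2002; Dadush and Ramachandran 2024), and Lemma 2(c) below is a known consequence of that theory. Here the weights can only be divided by four, which produces two distinct thresholds. Our comparison arguments borrow the least action principle for sandpiles (Fey et al. 2010) and the use of sub- and supersolutions for monotone homogeneous maps (Gaubert and Gunawardena 2004).

## 2 The Regression Forest Model

### 2.1 Training Data

Let $X$ be uniform on $[0,1]^d$ and let $Y=r(X)=AX$. The matrix $A\in\mathbb R^{q\times d}$ has rank $q<d$ and nonzero columns $a_j$, $j\in E=\{1,\dots,d\}$. There are $n$ independent examples and at most polynomially many trees. Each tree picks $\lfloor n/2\rfloor$ examples at random as structure data and keeps the others as estimation data. Constants $c,C$ may depend on $A$ but not on $n$.

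### 2.2 The Split Criteria

Each node draws a uniformly random set $\Phi$ of $1+\mathrm{Binomial}(d-1,p)$ candidate features. The entropy of a node is $H=\frac12\ln\det\hat\Sigma$, where $\hat\Sigma$ is the sample covariance of its structure labels. A split that sends fractions $\hat u$ and $1-\hat u$ of them to the children has gain
$$\mathcal I=H-\hat uH_{\rm left}-(1-\hat u)H_{\rm right}.$$
All our results also hold for the balanced gain $\mathcal I_B=\mathcal I\cdot\min(\hat u,1-\hat u)/\max(\hat u,1-\hat u)$.

Every structure example in the node supplies a threshold for every candidate feature. We discard splits that leave fewer than $q+1$ structure examples in a child, since its entropy would be $-\infty$. The best remaining split is used, with ties broken arbitrarily.

Splitting stops at depth $K=\lceil\log_2L_n\rceil$, when no split remains, or when a child would hold fewer than $k_n$ estimation examples. We assume
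$$L_n\to\infty,\qquad L_n\le n/\ln^3n,\qquad 1\le k_n\le n/(5L_n).$$
These sequences satisfy the growth conditions of Xu et al. (2016, Theorem 1).

### 2.3 Prediction

Baseline-M averages the leaf means. Baseline-S and DHand apply mean shift to the labels in the leaves. Theorems 1 and 2 cover all three, because they use only two properties:

1. The prediction $\hat r_n$ lies in the convex hull of the estimation labels in the leaves reached.
2. It depends on the query only through those leaves and a descriptor with at most $V$ values, where $V$ is fixed.

For the baselines $V=1$, and for DHand the descriptor is the quantized gradient code of the query. The risk is $R_n=\mathbb E\|\hat r_n(X)-r(X)\|^2$.

### 2.4 Theoretical Analysis

For $t\in\mathbb R^d$, put $A_t=A\,\mathrm{diag}(2^{-t_j})$ and $\Sigma(t)=A_tA_t^\top$. The *leverage* of feature $j$ is
$$\ell_j(t)=4^{-t_j}a_j^\top\Sigma(t)^{-1}a_j .$$
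It is the fraction of the variance of $X_j$ explained linearly by $Y$ in a cell with sides $2^{-t_1},\dots,2^{-t_d}$. We will see that the tree nearly halves a candidate feature of nearly maximal leverage.

Define the *level*
$$\lambda(t)=\inf_{z\in\mathbb Z^d}\max_j\ell_j(t+z).$$
Let $\lambda^S(t)$ be the level computed from the columns in $S$ alone, with inverses taken on their span. The *margin* is
$$\Delta(t)=\min_{\emptyset\ne S\subsetneq E}\lambda^S(t)-\lambda(t).$$

**Theorem 1** *Let $p=1$ and let the label be $A_tX$.*

(i) *If $\Delta(t)>0$, then with probability $1-O(n^{-2})$ every side of every leaf is of order $L_n^{-1/d}$. Moreover, $R_n=O(L_n^{-2/d})$.*

(ii) *If $\Delta(t)<0$, there are a nonempty set $S$ and a constant $\kappa$ such that, with probability $1-O(n^{-2})$, no path splits a feature of $S$ more than $\kappa$ times. Moreover, $\liminf R_n>0$.*

(iii) *The set $\{t:\Delta(t)=0\}$ has Lebesgue measure zero.*

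The rate in (i) is optimal for a tree. By the AM–GM inequality, a box of volume $v$ contributes at least $cv^{1+2/d}$ to the risk, and there are at most $2L_n$ boxes.

Let $\operatorname{rk}S$ be the rank of the columns in $S$, and write $S^c=E\setminus S$. For nonempty sets define
$$\alpha(S)=\frac{\operatorname{rk}S}{|S|},\qquad \beta(T)=\frac{q-\operatorname{rk}T^c}{|T|},\qquad \varphi(x)=\tfrac43\left(1-4^{-x}\right).$$
Per feature, $\alpha(S)$ counts the label directions that $S$ can move, and $\beta(T)$ counts those lost without $T$. Put $\alpha_*=\min_S\alpha(S)$ and $\beta^*=\max_T\beta(T)$. Call $A$ *decomposable* if $\operatorname{rk}S+\operatorname{rk}S^c=q$ for some nonempty proper $S$.

**Theorem 2** *Let $p=1$ and let the label be $A_tX$.*

(a) *The forest is consistent for almost every $t$ if and only if*
$$\alpha(S)\ge\varphi(\beta(T))\quad\text{for all disjoint nonempty }S,T.$$

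(b) *It is consistent for a set of $t$ of positive measure if and only if $A$ is indecomposable and*
$$\beta^*<\varphi(\alpha_*).$$
*If $\beta^*>\varphi(\alpha_*)$, it is inconsistent for every $t$.*

Random feature subsets can bring an abandoned feature back into use, but only at a limited rate.

**Theorem 3** *Let $0<p<1$, $L_n\le n^{1/6}$ and $Y=AX$. Suppose there are $S\neq\emptyset$, $\mu>\lambda^S(0)$ and $h\ge1$ such that, at every $z\in\mathbb Z^d$, at least $h$ features have leverage at least $\mu$. Then Baseline-M, with any number of trees, satisfies for large $n$*
$$R_n\ge cL_n^{-13\theta},\qquad \theta=(1-h/d)(1-p)^h .$$

The hypothesis holds with $h=1$ whenever $\Delta(0)<0$. For $d\ge3$ and $Y=(X_1,\dots,X_{d-2},X_{d-1}+X_d)$, it holds with $S=\{d-1,d\}$, $\mu=1$ and $h=d-2$. This gives the exponent stated in the introduction. All proofs are in the appendix.

## 3 Examples and Variants

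### 3.1 Two Outputs with One Shared Feature

Suppose that one feature moves both outputs, $a$ features move only the first, and $b$ move only the second, where $b\ge a\ge1$. The matrix is indecomposable, with
$$\alpha_*=\min\{1/b,\ 2/d\},\qquad \beta^*=\max\{1/(a+1),\ 2/d\}.$$
If $S,T$ are disjoint and nonempty and $\beta(T)>0$, then $T^c$ consists of parallel columns. Condition (a) therefore reduces to $1/b\ge\varphi(1/(a+1))$. Since $\varphi(1/2)=2/3$ and $\varphi(1/3)=0.493\ldots$, we obtain the following for $p=1$.

| Label | Behavior under column rescaling |
|---|---|
| $(X_1+X_2,\ X_2+X_3)$ | consistent almost everywhere |
| $(X_1+X_2,\ X_2+X_3+X_4)$ | consistent on one nonempty open set, inconsistent on another |
| $(X_1+X_2,\ X_2+X_3+X_4+X_5)$ | inconsistent everywhere |

As $a\to\infty$, the last regime begins at $b/a\to\varphi'(0)=\frac83\ln2=1.848\ldots$

By contrast, condition (a) holds whenever every $q$ columns are independent, because $\beta(T)>0$ then forces $\alpha(S)=1$. Failure thus comes from groups of features confined to few label directions.

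### 3.2 Unobserved Degrees of Freedom

The dichotomy persists when some label directions are noisy.

**Proposition 1** *Let $p=1$ and $Y=AX+A'X'$, where $X'$ is unobserved, independent of $X$ and uniform on a unit cube. Suppose that $(A,A')$ has rank $q$. Let $\bar A$ consist of the columns of $A$ projected orthogonally to those of $A'$, and suppose these projections are nonzero and linearly dependent. Then the statement about leaves in Theorem 1(i), and all of Theorem 1(ii), hold with the margin of $\bar A$ at $0$.*

### 3.3 Limitations

We do not treat nonlinear maps, noise of full rank, fixed $m_0$, or the null set where $\Delta=0$. For $p<1$ we prove only a lower bound. In particular, our results do not contradict the consistency theorem of Xu et al. for fixed $m_0$ and $p<1$.

## 4 Conclusion and Outlook

The entropy gain rewards relative reductions of volume, so it can keep refining directions that are already accurate while others remain coarse. For noise-free linear labels and fully greedy splitting, two rank conditions describe when this happens, up to null sets of scalings. It remains open to find the exact rates for $p<1$ and to treat smooth nonlinear labels.

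## Appendix: Proofs of the Main Theorems

We first establish four intermediate results. For disjoint $S,U$, let $S/U$ be the family of columns in $S$, projected orthogonally to those in $U$. Its leverages $\ell^{S/U}_j$ and level $\lambda^{S/U}$ depend only on $t_S$. We omit $U$ when it is empty.

The leverages of a family sum to its rank. With $w_j=4^{-t_j}$ and $0/0=0$, the Cauchy–Schwarz inequality gives
$$\ell_j^{S/U}(t)=\max_{v\perp a_i\ (i\in U)}\ \frac{w_j\langle a_j,v\rangle^2}{\sum_{i\in S}w_i\langle a_i,v\rangle^2}.\tag{1}$$

Lemmas 1 and 2 hold for every finite family of vectors, including each $S/U$, with $q$ denoting its rank and determinants taken on its span. The *spread* of a vector is its largest entry minus its smallest. A *partition* has two nonempty parts.

**Lemma 1**

(a) *We have $\ell_j(t+u)\le4^{\max_i u_i-u_j}\ell_j(t)$. In particular, leverages are invariant under adding multiples of $\mathbf 1$, $\ell_j$ is nondecreasing in $t_i$ for $i\ne j$, and levels are continuous.*

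(b) *For a partition $(S,T)$ with gap $\gamma=\min_Tt_i-\max_St_i$,*
$$0\le\ell_j^S-\ell_j\le C4^{-\gamma}\ \ (j\in S),\qquad 0\le\ell_j-\ell_j^{T/S}\le C4^{-\gamma}\ \ (j\in T).$$
*All these differences vanish if $\operatorname{rk}S+\operatorname{rk}T=q$.*

(c) *For every partition, $\lambda^{T/S}\le\lambda\le\max(\lambda^S,\lambda^{T/S})$. If the infimum defining $\lambda(t)$ is not attained, the second inequality is an equality for some partition.*

*Proof* Part (a) and the signs in (b) follow from (1).

For $j\in S$, choose a maximizer $v$ for $\ell_j^S$ in the span of $S$. On that span,
$$\sum_{i\in T}w_i\langle a_i,v\rangle^2\le C4^{-\gamma}\sum_{i\in S}w_i\langle a_i,v\rangle^2,$$
so $\ell_j\ge\ell_j^S/(1+C4^{-\gamma})$. Both groups of differences sum to $\operatorname{rk}S-\sum_S\ell_j$, which gives the bound on $T$. Exchanging $S$ and $T$ gives $\sum_S\ell_j\ge q-\operatorname{rk}T$, and hence the last claim of (b).

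The first inequality of (c) follows from (b). For the second, choose nearly optimal $z_S$ and $z_T$ separately, and add a large integer to every entry of $z_T$.

Modulo $\mathbf 1$, only finitely many integer vectors have spread below a given bound. If the infimum is not attained, a minimizing sequence therefore has a subsequence on which the gap of one fixed partition diverges. Then (b) gives $\lambda\ge\max(\lambda^S,\lambda^{T/S})$. ∎

Let $\psi(x)=-\log_4(1-3x/4)$, the inverse of $\varphi$, and let $F=\log_4\det\Sigma$. The matrix determinant lemma gives
$$F(t)-F(t+e_j)=\psi(\ell_j(t)).\tag{2}$$
For an ordering $\prec$ of the features, put
$$\rho_j(t)=\ell_j\Big(t+\sum_{i\prec j}e_i\Big).$$
These are the leverages met when each feature is halved once, in order. Since $F(t+\mathbf 1)=F(t)-q$, equation (2) telescopes to
$$\sum_j\psi(\rho_j(t))=q.\tag{3}$$

**Lemma 2** *For any ordering:*

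(a) $\lambda(t)\ge\min_j\rho_j(t)$.

(b) $\beta^*\le\lambda(t)\le\varphi(\beta^*)$.

(c) *If $\mu>\beta^*$, some $t$ has $\max_j\ell_j(t)<\mu$.*

(d) *If $\mu<\varphi(\alpha_*)$, some $t$ has $\min_j\rho_j(t)>\mu$.*

*Proof* (a) Given $z\in\mathbb Z^d$, shift it so that $\min z=0$, and let $j$ be the first feature with $z_j=0$. Then $z\ge\sum_{i\prec j}e_i$, with equality at $j$. Lemma 1(a) gives $\ell_j(t+z)\ge\rho_j(t)$.

(b) Lemma 1(b) gives $\sum_T\ell_j\ge|T|\beta(T)$, which proves the lower bound.

For $s\ge0$, build a basis $B$ greedily from the columns in increasing order of $s_j$. For $T_u=\{j:s_j>u\}$,
$$|B\cap T_u|=q-\operatorname{rk}T_u^c\le\beta^*|T_u|.$$
Integrating over $u\ge0$ yields $\sum_Bs_j\le\beta^*\sum_js_j$. Keeping only the columns of $B$ in $\Sigma(s)$, we obtain $F(s)\ge-\beta^*\sum_js_j-C$.

Now start at $t$, shifted to be nonnegative, and repeatedly add $e_j$ for a feature of largest leverage. By (2), each step lowers $F$ by at least $\psi(\lambda(t))$. Letting the number of steps grow gives $\psi(\lambda(t))\le\beta^*$.

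(c) Brouwer's theorem gives $t^m\in[0,m]^d$ with $t^m=m\ell(t^m)$. Pass to a subsequence on which each $\max_it^m_i-t^m_j$ converges in $[0,\infty]$, and let $T$ be the set where the limit is finite. On $T$, the leverages are within $O(1/m)$ of the largest leverage. By Lemma 1(b), their sum tends to $|T|\beta(T)$; this is immediate if $T=E$. Hence $\max_j\ell_j(t^m)\to\beta(T)\le\beta^*$.

(d) Take instead $t^m=m\rho(t^m)$. Along a similar subsequence, let $S$ be the set where $t^m_j-\min_it^m_i$ has a finite limit. On $S$, the $\rho_j$ are within $O(1/m)$ of the smallest one. Lemma 1(b), and (3) for the family $S$, give $\sum_S\psi(\rho_j(t^m))\to\operatorname{rk}S$. Hence $\min_j\rho_j(t^m)\to\varphi(\alpha(S))\ge\varphi(\alpha_*)$. ∎

Put $G_{ij}(t)=a_i^\top\Sigma(t)^{-1}a_j$. By the Sherman–Morrison formula, adding $\delta$ to $w_k$ changes this quantity to
$$G_{ij}-\frac{\delta\,G_{ik}G_{kj}}{1+\delta G_{kk}}.\tag{4}$$
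In particular, for $k\ne j$, raising $t_k$ strictly raises $\ell_j$ if $G_{jk}\ne0$. Also, $\partial\ell_j/\partial t_j=-\ell_j(1-\ell_j)\ln4$.

**Lemma 3** *If $A$ is indecomposable, then for almost every $t$ all $G_{ij}(t)$ are nonzero.*

*Proof* The diagonal entries are positive. In an indecomposable matrix, any two columns $i\neq j$ belong to a common minimal dependent set (Oxley 2011, Chap. 4). Remove $j$ from this set and extend it to a basis $B_0\cup\{i\}$, where $|B_0|=q-1$. Then $B_0\cup\{j\}$ is also a basis. By Cauchy–Binet,
$$G_{ij}\det\Sigma=\sum_{|B|=q-1}\det(A_B,a_i)\det(A_B,a_j)\prod_{k\in B}w_k,$$
where $A_B$ consists of the columns in $B$. The coefficient for $B_0$ is nonzero, so this polynomial vanishes only on a null set. ∎

The next lemma connects leverages to the empirical trees. At a node, $z_j$ denotes the number of splits on feature $j$ above it.

**Lemma 4** *Let $Y=AX$, and suppose that $p=1$ or $L_n\le n^{1/6}$. Fix $b>0$. There are $\eta_n\to0$ and, for each tree and large $n$, an event of probability at least $1-n^{-b}$ on which:*

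- *all leaves have depth $K$;*
- *each cut has relative position within $\eta_n$ of $1/2$;*
- *side $j$ of each node is $2^{-z_j}$, up to a factor $2^{\pm\eta_n}$;*
- *the chosen feature satisfies $\ell_j(z)\ge\max_{i\in\Phi}\ell_i(z)-\eta_n$.*

*Proof* **Population gain.** A box with sides $2^{-s_j}$ has label covariance $\Sigma(s)/12$. Cut feature $j$ at relative position $u$, and put $\ell=\ell_j(s)$. The gain is
$$I(\ell,u)=-\tfrac12\big(f(u)+f(1-u)\big),\qquad f(u)=u\ln(1-\ell+\ell u^2).$$
Since
$$f''(u)=\frac{2\ell u\,(3(1-\ell)+\ell u^2)}{(1-\ell+\ell u^2)^2}\ge2\ell u,$$
we have $\partial_u^2I\le-\ell$. By symmetry,
$$0\le I(\ell,u)\le\psi(\ell)\ln2-\tfrac\ell2\left(u-\tfrac12\right)^2,\tag{5}$$
with equality on the right at $u=1/2$. The same holds for the balanced gain.

**The event.** We require two properties.

1. In every box, the structure count and the estimation count each differ from their expectation $N$ by at most $C(\sqrt{N\ln n}+\ln n)$.
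2. Every $q+1$ structure labels span a simplex of volume at least $n^{-C}$.

The first follows from Bernstein's inequality and a union bound over boxes on the grid of mesh $1/n$. Every box lies between two grid boxes whose volumes differ by at most $2d/n$.

For the second, $Y$ has a bounded density and bounded support. It therefore lies within $\delta$ of any given hyperplane with probability $O(\delta)$. Apply this to successive vertices and take a union bound. For large $C$, the total failure probability is at most $n^{-b}$.

**Uniform approximation of the gain.** Consider a box with expected structure count $N\ge C_1\ln n$, where $C_1$ is large, and put $\epsilon=\sqrt{\ln n/N}$. Rescale the box to the unit cube. Property 1 gives error $O(\epsilon)$ for the empirical probability of every sub-box, and by integration for all first and second moments. The sample label covariance thus lies between $(1\pm C\epsilon)$ times the population covariance in the positive semidefinite order. The entropy has error $O(\epsilon)$.

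Now suppose $N\ge c\ln^3n$. Write the gain as a sum, over the children, of the child's fraction times its entropy drop. For a child of relative volume $u$, the population drop lies in $[0,\ln(1/u)]$.

If $uN\ge C_1\ln n$, the fraction has error $O(\epsilon\sqrt u)$ and the drop has error $O(\epsilon/\sqrt u)$. Their product has error $O(\epsilon)$.

Otherwise, the child's fraction is $O(\ln n/N)$. The scatter matrix of a set dominates that of any subset, so property 2 bounds the absolute entropy of any set of at least $q+1$ labels by $O(\ln n)$. The empirical and population contributions are then both $O(\ln^2n/N)=O(\epsilon)$.

Thus every admissible split has gain within $O(\epsilon)$ of its population value. This also holds for $\mathcal I_B$, since the balance factor is Lipschitz and $I\le\ln2$.

**Induction along a path.** Every candidate feature has an admissible threshold within $O(\epsilon)$ of its midpoint. Comparing it with the chosen split $(j,u)$ and using (5), we obtain
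$$\ell_j(s)\ge\max_{i\in\Phi}\ell_i(s)-C\epsilon,\qquad \ell_j(s)\left(u-\tfrac12\right)^2\le C\epsilon.\tag{6}$$

Suppose $\|s-z\|_1\le1$ at depth $k<K$. Then $N\ge c\ln^3n$ and $\epsilon=O(\epsilon_k)$, where $\epsilon_k=\sqrt{2^k\ln n/n}$.

If $p=1$, then $\ell_j(s)\ge1/d-o(1)$, so $|u-\frac12|=O(\sqrt{\epsilon_k})$. For any $p$, Lemma 1(a) gives $\ell_j(s)\ge c4^{-k}$, so $|u-\frac12|=O(2^k\sqrt{\epsilon_k})$. The first bounds sum over $k<K$ to $o(1)$, and so do the second when $L_n\le n^{1/6}$.

Each cut increases $\|s-z\|_1$ by $O(|u-\frac12|)$. Hence this norm stays $o(1)$, which closes the induction. Lemma 1(a) transfers the first inequality of (6) from $s$ to $z$. Finally, every child holds at least $(1-o(1))n/(4L_n)\ge k_n$ estimation examples, so no path stops early. ∎

### Proof of Theorem 1

For (i) and (ii), replace $A$ by $A_t$ and take $t=0$. Choose $b$ so that the event of Lemma 4 holds for all trees with probability $1-O(n^{-2})$. We work on this event.

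**(i)** Choose $\mu$ and an integer vector $z^*\ge0$ with
$$\max_j\ell_j(z^*)<\mu<\min_{\emptyset\ne S\subsetneq E}\lambda^S .$$
Call a split *leading* if its feature $j$ maximizes $z_j-z_j^*$ and this maximum is nonnegative.

At a leading split, Lemma 1(a) gives $\ell_j(z)<\mu$, so $\max_i\ell_i(z)<\mu+\eta_n$. On the other hand, a partition $(S,T)$ with gap $\gamma$ at $z$ gives $\max_i\ell_i(z)\ge\lambda^S-C4^{-\gamma}$. Thus every gap of $z$, and hence its spread, is bounded by a constant at a leading split.

Any other split either leaves $0\le z\le z^*$ or does not increase the spread of $z-z^*$. The spread is therefore bounded along the whole path, and each leaf has $z_j=K/d+O(1)$.

By the convex hull property, the prediction error is $O(L_n^{-1/d})$ everywhere. The exceptional event adds $O(n^{-2})$ to the risk.

**(ii)** Choose $S$ with $\lambda^S<\lambda$, and an integer vector $z^*\ge0$ on $S$ with $\max_{j\in S}\ell^S_j(z^*)<\lambda$. If $z_S\le z^*$ and $z_j=z_j^*$ for some $j\in S$, then for large $n$
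$$\ell_j(z)\le\ell_j^S(z)\le\ell_j^S(z^*)<\lambda-\eta_n\le\max_i\ell_i(z)-\eta_n .$$
So $j$ is not chosen. By induction, $z_S\le z^*$ at every node. Put $\kappa=\max z^*$.

Fix $j\in S$. Every cut on $j$ lies within $o(1)$ of a multiple of $2^{-\kappa}$. Let $x_j$ range over the middle half of a dyadic interval of length $2^{-\kappa}$, with the other coordinates fixed. The leaves reached do not change, so the prediction takes at most $V$ values. Its mean squared error on this segment is at least
$$\|a_j\|^2\,(2^{-\kappa-1}/V)^2/12 .$$
These segments fill half the cube, so $\liminf R_n>0$.

**(iii)** Suppose first that some column lies outside the span of the others. Then $\lambda=1$. A minimal dependent set $S$ exists and is proper, and its family has $\beta^*=1-1/|S|$. Lemma 2(b) gives $\lambda^S<1$, so $\Delta<0$ everywhere.

Otherwise $\beta^*<1$, and therefore $0<\lambda<1$. Let $\mathcal F$ be the countable collection of real analytic functions $\ell_j^{S/U}(\cdot+z)$, $z\in\mathbb Z^d$. For almost every $t$, any two members that agree at $t$ are identical. Fix such a $t$.

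By Lemma 1(c) and induction on $|S|$, each $\lambda^{S/U}(t)$ is the value at $t$ of a member of $\mathcal F$ that depends only on $t_S$. A member with a value in $(0,1)$ is nonconstant, by the derivative formula after (4). Nonconstant functions of disjoint sets of variables cannot be identical. Hence
$$\text{no partition satisfies }\lambda^S(t)=\lambda^{T/S}(t)=\lambda(t).\tag{7}$$

Suppose $\Delta(t)=0$. If a partition $(S,T)$ decomposes $A$, Lemma 1 gives $\lambda^S=\lambda^{S/T}\le\lambda$ and $\lambda^T=\lambda^{T/S}\le\lambda$. Both must be equalities, contrary to (7). So $A$ is indecomposable.

Take an inclusion-minimal nonempty proper $S$ with $\lambda^S=\lambda$, and put $T=S^c$. The infimum defining $\lambda^S$ is attained, since otherwise Lemma 1(c) would give a smaller such set. By (7), $\lambda^{T/S}<\lambda$.

Choose $s\in t+\mathbb Z^d$ so that $s_S$ attains $\lambda^S$ and $\max_T\ell_j^{T/S}(s)<\lambda$. Make the gap so large that $\ell_j(s)<\lambda$ on $T$. Some $j\in S$ must then satisfy
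$$\lambda\le\ell_j(s)\le\ell_j^S(s)\le\lambda .$$
By the choice of $t$, the functions $\ell_j$ and $\ell_j^S$ are identical. Thus $\ell_j$ does not depend on $t_T$, which contradicts Lemma 3 and (4). ∎

### Proof of Theorem 2

The margin is continuous. By Theorem 1, consistency almost everywhere is therefore equivalent to $\Delta\ge0$ everywhere. Consistency on a set of positive measure is equivalent to $\Delta>0$ somewhere.

We use two observations.

- If $S$ minimizes $\alpha$ among its nonempty subsets, the family $S$ has $\beta^*=\alpha(S)$. Indeed, $\operatorname{rk}S-\operatorname{rk}(S\setminus W)\le|W|\alpha(S)$ for $W\subseteq S$, with equality at $W=S$.
- If $T$ maximizes $\beta$ among its nonempty subsets, the family $T/T^c$ has $\alpha_*=\beta(T)$. Indeed, $\operatorname{rk}(T^c\cup W)-\operatorname{rk}T^c\ge|W|\beta(T)$ for $W\subseteq T$, with equality at $W=T$.

**(a)** Suppose $\lambda^S<\lambda$ at some $t$. Lemma 1(c) gives $\lambda=\lambda^{S^c/S}$. The function $\beta$ of the family $S^c/S$ is the restriction of the original $\beta$. By Lemma 2(b),
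$$\alpha(S)\le\lambda^S<\lambda^{S^c/S}\le\max_{\emptyset\ne T\subseteq S^c}\varphi(\beta(T)).$$
So the condition in (a) fails.

Conversely, suppose $\alpha(S)<\mu<\varphi(\beta(T))$ for disjoint $S,T$. Pass to subsets to which the two observations apply. Choose $t_S$ by Lemma 2(c) for the family $S$, and $t_T$ by Lemma 2(d) for the family $T/T^c$. Then
$$\lambda^S(t)<\mu<\lambda^{T/T^c}(t)\le\lambda(t),$$
so $\Delta(t)<0$.

**(b), necessity.** If $(S,S^c)$ decomposes $A$, then $\lambda^S=\lambda^{S/S^c}\le\lambda$, so $\Delta\le0$ everywhere.

Suppose instead that $\varphi(\alpha_*)\le\beta^*$, and let $S$ minimize $\alpha$. The set $S$ is proper, because otherwise $\beta^*=\alpha_*=q/d<\varphi(q/d)$. For every $t$,
$$\lambda^S\le\varphi(\alpha_*)\le\beta^*\le\lambda .$$
Hence $\Delta\le0$ everywhere, and $\Delta<0$ everywhere if the middle inequality is strict.

**(b), sufficiency.** Let $A$ be indecomposable, and fix $\beta^*<\mu<\varphi(\alpha_*)$. By Lemmas 2(d) and 3, there is $t^-$ such that all $G_{ij}(t^-)$ are nonzero and $\rho_j(t^-)>\mu$ for all $j$, in the natural ordering.

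The set $\{t\ge t^-:\max_j\ell_j(t)\le\mu\}$ is closed. It is nonempty by Lemma 2(c) and shift invariance. Let $t$ minimize $\sum_jt_j$ on it, so that $\lambda(t)\le\mu$, and put $J=\{j:t_j>t_j^-\}$. We claim that
$$\ell_j(t)=\mu\ \ (j\in J),\qquad \ell_j\Big(t+\sum_{i<j}e_i\Big)>\mu\ \ (j\notin J).\tag{8}$$
If $j\in J$ had $\ell_j(t)<\mu$, we could lower $t_j$ slightly, since this raises no other leverage. The second statement follows by comparison with $t^-$, using Lemma 1(a).

Fix a nonempty proper $S$ and a feature $m\notin S$. Consider the graph on $J\cup\{m\}$ that joins $i$ and $j$ when $G_{ij}(t)\ne0$. This graph is connected. Otherwise $G$ would vanish between two parts of its vertex set. By (4), changing $t_k$ for $k\in J$ preserves this vanishing, because $k$ belongs to one of the parts. Such changes lead from $t$ to $t^-$, where no entry of $G$ vanishes.

Now reorder the features. Put $m$ first. Next list $J\setminus\{m\}$ so that each feature has an earlier neighbor in the graph. Finish with the remaining features in their natural order.

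In this ordering, $\rho_j(t)>\mu$ for every $j\ne m$. For $j\in J$, halving the earlier neighbor strictly raises $\ell_j$ above $\mu$. For $j\notin J$, all $i<j$ still precede $j$, so (8) applies.

Since $\ell_j^S\ge\ell_j$, Lemma 2(a) for the family $S$ gives $\lambda^S(t)>\mu\ge\lambda(t)$. As $S$ was arbitrary, $\Delta(t)>0$. ∎

### Proof of Theorem 3

Choose an integer vector $z^*\ge0$ on $S$ with $\max_S\ell_j^S(z^*)<\mu$. Call a node *unlucky* if none of the $h$ features of largest leverage at $z$ is a candidate, with ties ordered by index.

The set $\Phi$ can be generated by picking one feature uniformly and adding each other feature independently with probability $p$. So, given the data and its ancestors, a node is unlucky with probability $\theta$. The number $M$ of unlucky splits on the path of a fixed query satisfies
$$\mathbb E\,4^M\le(1+3\theta)^K\le e^{3\theta K}.$$

Apply Lemma 4 with $b=2$. On its event, a feature maximizing $z_j-z_j^*$ over $S$ has leverage below $\mu-\eta_n$, and can be split only at an unlucky node. Hence $z_S\le z^*+M\mathbf 1$ at the leaf.

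Fix $j\in S$ and a query $x$ with $x_j=0$. For a large constant $C_2$, define $\tau$ and $\delta$ by
$$2^\tau=C_2e^{3\theta K},\qquad \delta=2^{-z_j^*-\tau-1}.$$
If the event of Lemma 4 holds and $M\le\tau$, all points $x+ve_j$ with $0\le v\le\delta$ share a leaf. By Markov's inequality, $\mathbb P(M>\tau)\le2^{-\tau}/C_2$.

Let $\bar r(x)=\mathbb E\hat r_n(x)$, which is the same for one tree and for the forest. Predictions are bounded, and $n^{-2}=o(\delta)$ because $L_n\le n^{1/6}$. For large $C_2$ and $n$, therefore,
$$\|\bar r(x+ve_j)-\bar r(x)\|\le C\big(2^{-\tau}/C_2+n^{-2}\big)\le\|a_j\|\delta/10 .$$

On this segment, $r$ has root mean square distance at least $\|a_j\|\delta/\sqrt{12}$ from every constant. Integrating the squared bias over the slab $0\le x_j\le\delta$ gives
$$R_n\ge c\delta^3\ge c'e^{-9\theta K}\ge c''L_n^{-13\theta},$$
since $9/\ln2<13$. ∎

### Proof of Proposition 1

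Regard the coordinates of $X'$ as features that are never candidates, so that their split counts stay zero. Write $\bar\ell$ for the leverages of $\bar A$. Lemma 1(b) gives $\ell_j\ge\bar\ell_j$ for $j\in E$. In particular, some candidate has leverage at least $1/d$, and the proof of Lemma 4 applies to boxes in the larger cube.

If $j\in S\subseteq E$, $z_S\le z^\circ$ and $z_j=z_j^\circ$, then Lemma 1(a,b), applied to $S$ together with the hidden columns, gives
$$\ell_j(z)\le\bar\ell_j^{\,S}(z^\circ)+C4^{-\min z^\circ}.$$

Choose $z^*$ for $\bar A$ as in the proof of Theorem 1. Add a multiple of $\mathbf 1$ large enough that the last term is smaller than the slack in the strict inequality defining $z^*$. Use the displayed bound with $z^\circ=z^*$ in (ii). In (i), use it at leading splits with $S=E$ and $z^\circ=z^*+\max_i(z_i-z_i^*)\mathbf 1$. The lower bounds on $\max_i\ell_i$ in both parts follow from $\ell\ge\bar\ell$, and the remaining steps are unchanged. ∎

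## References

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134.

Biau, G., Devroye, L., & Lugosi, G. (2008). Consistency of random forests and other averaging classifiers. *JMLR*, 9.

Bladt, M., & Lemvig, R. F. (2026). Consistency of honest decision trees and random forests. arXiv:2601.14991.

Chi, C.-M., Vossler, P., Fan, Y., & Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, 50.

Criminisi, A., Shotton, J., & Konukoglu, E. (2012). Decision forests. *Foundations and Trends in Computer Graphics and Vision*, 7.

Dadush, D., & Ramachandran, A. (2024). Strongly polynomial frame scaling to high precision. arXiv:2402.04799.

Denil, M., Matheson, D., & de Freitas, N. (2014). Narrowing the gap: Random forests in theory and in practice. *ICML*.

Fanelli, G., Gall, J., & Van Gool, L. (2011). Real time head pose estimation with random regression forests. *CVPR*.

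Fey, A., Levine, L., & Peres, Y. (2010). Growth rates and explosions in sandpiles. *Journal of Statistical Physics*, 138.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 65.

Gaubert, S., & Gunawardena, J. (2004). The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the AMS*, 356.

Klusowski, J. M., & Tian, P. M. (2024). Large scale prediction with decision trees. *JASA*, 119.

Mei, T., Fan, Y., Leng, M., & Lv, J. (2026). CART random forests as sequential allocation over random opportunity sets. arXiv:2605.26675.

Oxley, J. (2011). *Matroid Theory* (2nd ed.). Oxford University Press.

Scornet, E., Biau, G., & Vert, J.-P. (2015). Consistency of random forests. *Annals of Statistics*, 43.

Segal, M. R. (1992). Tree-structured methods for longitudinal data. *JASA*, 87.

Tan, Y. S., Klusowski, J. M., & Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

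Wycoff, N. (2024). Regression trees know calculus. arXiv:2405.13846.

Xu, C., Nanjappa, A., Zhang, X., & Cheng, L. (2016). Estimate hand poses efficiently from single depth images. *IJCV*, 116, 21–45.

Zhang, H. (1998). Classification trees for multiple binary responses. *JASA*, 93.
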